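# Sharp Conditions on the Update Order of the Shifted Power Method over Three or More Unit Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how rarely a block may be updated in the shifted power method for maximizing a multi-homogeneous polynomial over $s$ unit spheres. We assume that the shifts make the objective strongly convex in each block, and that from the $k$-th update on every block is visited within $T(k)$ updates, where $T$ is nondecreasing. Three conditions on $T$ guarantee, respectively, that the iterates converge to a KKT point, that all accumulation points are KKT points, and that at least one is. For every $s\ge3$, each condition is also necessary if its conclusion is to hold for polynomials of all degrees and for all such orders. For $T(k)\asymp k^\delta$, the three ranges are $\delta=0$, $\delta\le1/3$ and $\delta\le1/2$.

**Keywords:** shifted power method, polynomial optimization, update order, Łojasiewicz inequality, convergence

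**AMS subject classification:** 65K10, 15A69, 90C26

## 1. Introduction

Maximizing a polynomial over a product of spheres is the common form of best rank-one tensor approximation (De Lathauwer *et al.* 2000, Kofidis and Regalia 2002) and of several eigenvalue problems in elasticity and quantum physics (Wang *et al.* 2009). It is NP-hard already for a cubic form on one sphere (Nesterov 2003), so large instances are usually treated by local methods.

The problem studied here is

$$\max\ f(\mathbf x)=\mathcal A\mathbf x_1^{d_1}\mathbf x_2^{d_2}\cdots\mathbf x_s^{d_s}\qquad\text{s.t.}\quad \|\mathbf x_i\|=1,\ \ \mathbf x_i\in\mathbb R^{n_i},\ \ i=1,\dots,s, \tag{1.1}$$

where $d_i\ge1$ and $\mathcal A$ is a real tensor that is symmetric within each of its $s$ index blocks.

The shifted power method (Wang *et al.* 2009, Kolda and Mayo 2011) replaces one block at a time by its normalized shifted gradient. S. Wang (2015, Theorem 3.1) applied it to (1.1) in the cyclic order $1,\dots,s$. Under a convexity assumption on the shifted objective, that theorem shows that the objective increases and that every accumulation point is a KKT point.

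Convergence of the whole sequence has since been obtained from the Łojasiewicz inequality. See Uschmajew (2015) and Hu and Li (2018) for the multilinear case, and Kileel and Pereira (2019) for $s=1$. The closest work is that of Wang, Pereira, Kileel and Seigal (2025), who prove convergence at an algebraic rate for (1.1) and allow the sweeps to be reordered. The general nonconvex theory of Xu and Yin (2017) covers orders in which the gaps between visits to a block are bounded. Greedy orders, which inspect all blocks at every step, are treated by Li *et al.* (2015). For convex problems, unbounded gaps are allowed by the quasi-cyclic rule (Tseng and Bertsekas 1987, Tseng 1992).

Unbounded gaps arise when the blocks are sampled at random, or when an expensive block is visited less and less often. We ask exactly which gaps the method tolerates. Suppose that every block is visited within $T(k)$ updates from update $k$ on, and put

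$$S(k)=\sum_{j=0}^k T(j)^{-2}. \tag{1.2}$$

The answer is given by the following table.

| | Condition on $T$ | Case $T(k)\asymp k^\delta$ | Conclusion |
|---|---|---|---|
| (A) | $T(k)=O(k^\varepsilon)$ for all $\varepsilon>0$ | $\delta=0$ | the iterates converge to a KKT point |
| (B) | $T(k)=O(S(k)^{1+\varepsilon})$ for all $\varepsilon>0$ | $\delta\le1/3$ | every accumulation point is a KKT point |
| (C) | $S(k)\to\infty$ | $\delta\le1/2$ | some accumulation point is a KKT point |

Our contributions are the following.

1. Under a shift assumption implied by that of Wang (2015), each condition yields its conclusion for every $s$ (Theorem 3.1). In particular, Wang's theorem extends from the cyclic order to all orders with gaps $O(k^{1/3})$.
2. For every $s\ge3$ and every nondecreasing $T$ violating a condition, the corresponding conclusion fails for some problem (1.1) and some order (Theorem 4.1). The degrees of the counterexample may depend on $T$.
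3. If a Łojasiewicz exponent $\theta$ is known, gaps $O(k^\delta)$ give the first conclusion for $\delta<1-\theta$ and the second for $\delta<1/(1+2\theta)$ (Theorem 3.2). For $\theta=2/3,3/4,4/5,\dots$, examples with seven and three blocks, respectively, show that neither threshold can be raised (Theorem 4.2).

For bounded $T$ the convergence statements are known. Condition (C) is a form of the quasi-cyclic rule, and its sufficiency follows the classical argument. Our rate estimate uses the standard Łojasiewicz recursion (see Attouch and Bolte 2009). That three blocks can behave worse than two goes back to Powell (1973), whose example uses exact cyclic minimization and is removed by a proximal term (Grippo and Sciandrone 2000). To our knowledge, the criteria (A) and (B) and the necessity results are new.

Section 2 fixes the notation. Section 3 states the method and proves the convergence results, and Section 4 constructs the counterexamples.

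## 2. Preliminaries and Notations

Let $\Sigma$ be the feasible set of (1.1), and let $\Gamma$ be the corresponding product of closed unit balls. We write $\nabla_i$ and $\nabla_i^2$ for the gradient and Hessian in block $i$. Thus $\nabla_if=d_i\,\mathcal A\mathbf x_1^{d_1}\cdots\mathbf x_i^{d_i-1}\cdots\mathbf x_s^{d_s}$. The gradient of $f$ along $\Sigma$ is $\mathbf r=(\mathbf r_1,\dots,\mathbf r_s)$, where

$$\mathbf r_i(\mathbf x)=(I-\mathbf x_i\mathbf x_i^\top)\nabla_if(\mathbf x).$$

A point of $\Sigma$ is a KKT point if and only if $\mathbf r$ vanishes there.

We use the gradient inequality for real analytic functions (Łojasiewicz 1965). For every $\bar{\mathbf x}\in\Sigma$ there are $\theta\in[1/2,1)$ and $c>0$ such that

$$\|\mathbf r(\mathbf x)\|\ge c\,|f(\mathbf x)-f(\bar{\mathbf x})|^\theta\qquad\text{for all }\mathbf x\in\Sigma\text{ near }\bar{\mathbf x}. \tag{2.1}$$

The exponent may always be increased. The value $\theta=1/2$ is valid at points that are not KKT points, and at KKT points where the Hessian along $\Sigma$ is nonsingular.

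An *order* is a sequence $i_0,i_1,\dots$ in $\{1,\dots,s\}$. Throughout, $T$ is a nondecreasing function from $\{0,1,\dots\}$ to the positive integers. An order *has gaps $T$* if

$$\{i_k,i_{k+1},\dots,i_{k+T(k)-1}\}=\{1,\dots,s\}\qquad\text{for all large }k. \tag{2.2}$$

Since $S(k)\ge k/T(k)^2$, condition (A) implies (B). Condition (B) implies (C): if $S$ were bounded, (B) would make $T$ bounded, and then $S$ would be unbounded.

The letters $c,C$ denote positive constants that do not depend on the iteration number and may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all large $k$.

## 3. Algorithm and Convergence

In the method below, $k$ counts single block updates. The cyclic order gives the algorithm of Wang (2015).

#### Algorithm 3.1.

**Input:** the tensor $\mathcal A$, shifts $\alpha_1,\dots,\alpha_s$, an order $(i_k)$, and $\mathbf x^{(0)}\in\Sigma$.

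**Output:** iterates $\mathbf x^{(k)}$ and values $\lambda_k=f(\mathbf x^{(k)})$.

**Iterative Step:** FOR $k=0,1,2,\dots$, put $i=i_k$ and compute

$$\hat{\mathbf x}=\frac1{d_i}\nabla_if(\mathbf x^{(k)})+\alpha_i\mathbf x_i^{(k)},\qquad \mathbf x_i^{(k+1)}=\frac{\hat{\mathbf x}}{\|\hat{\mathbf x}\|}.$$

Keep the other blocks. If $\hat{\mathbf x}=0$, keep block $i$ as well.

We assume that the shifts satisfy

$$\nabla_i^2f(\mathbf x)+d_i\alpha_iI\ \text{ is positive definite for all }\mathbf x\in\Gamma\text{ and all }i. \tag{3.1}$$

For instance, $\alpha_i>(d_i-1)\|\mathcal A\|_F$ suffices, where $\|\cdot\|_F$ is the Frobenius norm.

Wang (2015) assumes that $\alpha_i>0$ and that $f+\sum_j\alpha_j\|\mathbf x_j\|^2$ is strictly convex in each block on $\Gamma$. This implies (3.1). For $d_i=1$ we have $\nabla_i^2f=0$. For $d_i=2$, a strictly convex quadratic has a positive definite Hessian. For $d_i\ge3$, we add $(d_i-2)\alpha_iI$ to a positive semidefinite matrix.

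Write $\Delta_k=\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|$.

**Lemma 3.1.** *Under (3.1), there are $a,C>0$ such that*

$$\lambda_{k+1}-\lambda_k\ge a\Delta_k^2\qquad\text{for all }k, \tag{3.2}$$

*and, whenever $i_k,\dots,i_{k+m-1}$ include all blocks,*

$$\|\mathbf r(\mathbf x^{(k)})\|^2\le Cm\,(\lambda_{k+m}-\lambda_k). \tag{3.3}$$

*Proof.* Let $i=i_k$ and $G=f+\frac12d_i\alpha_i\|\mathbf x_i\|^2$. By (3.1) and compactness, $\nabla_i^2G\succeq2aI$ on $\Gamma$ for some $a>0$ independent of $i$. Also $\nabla_iG(\mathbf x^{(k)})=d_i\hat{\mathbf x}$ and $\hat{\mathbf x}=\|\hat{\mathbf x}\|\mathbf x_i^{(k+1)}$. Hence

$$\lambda_{k+1}-\lambda_k\ge d_i\langle\hat{\mathbf x},\mathbf x_i^{(k+1)}-\mathbf x_i^{(k)}\rangle+a\Delta_k^2=\Big(\frac{d_i}2\|\hat{\mathbf x}\|+a\Big)\Delta_k^2,$$

which gives (3.2).

The vector $\mathbf r_i(\mathbf x^{(k)})$ is the projection of $d_i\|\hat{\mathbf x}\|(\mathbf x_i^{(k+1)}-\mathbf x_i^{(k)})$ orthogonal to $\mathbf x_i^{(k)}$. So its norm is at most $b\Delta_k$ for a constant $b$.

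Let $D=\sum_{j=k}^{k+m-1}\Delta_j$, and let $L$ be a Lipschitz constant of $\mathbf r$ on $\Sigma$. For any block $i$, choose $j\in[k,k+m)$ with $i_j=i$. Then

$$\|\mathbf r_i(\mathbf x^{(k)})\|\le\|\mathbf r_i(\mathbf x^{(j)})\|+LD\le(b+L)D.$$

Finally, $D^2\le m(\lambda_{k+m}-\lambda_k)/a$ by (3.2) and the Cauchy–Schwarz inequality. $\square$

Thus $\lambda_k$ increases to a limit $\lambda^*$. Put $e_k=\lambda^*-\lambda_k$.

We call $\theta\in[1/2,1)$ an *exponent of the run* if (2.1) holds with $\theta$ at every accumulation point. The accumulation points form a compact set on which $f=\lambda^*$. A finite covering therefore shows that every run has an exponent, and that any exponent satisfies

$$\|\mathbf r(\mathbf x^{(k)})\|\ge c\,e_k^\theta\qquad\text{for all large }k. \tag{3.4}$$

For $\theta>1/2$ we set $\beta=1/(2\theta-1)$. Note that $\beta>1$.

**Lemma 3.2.** *Assume (3.1), let the order have gaps $T$, and let $\theta$ be an exponent of the run.*

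*(1) We have $\|\mathbf r(\mathbf x^{(k)})\|^2=O(T(k)e_k)$. Under (C), $\liminf_k\|\mathbf r(\mathbf x^{(k)})\|=0$.*

*(2) We have $e_k=O(S(k)^{-\beta})$ if $\theta>1/2$, and $e_k=O(e^{-cS(k)})$ if $\theta=1/2$.*

*(3) If $e_k=O(k^{-\sigma})$ with $\sigma>1$, then $\sum_{j\ge k}\Delta_j=O(k^{-(\sigma-1)/2})$.*

*Proof.* The first assertion is (3.3) with $m=T(k)$.

Choose $t_0$ so that (2.2) and (3.4) hold for $k\ge t_0$, and let $t_{n+1}=t_n+T(t_n)$. Since $T$ is nondecreasing,

$$S(t_{n+1})-S(t_n)\le1/T(t_n)\le1. \tag{3.5}$$

By (3.3), $\sum_n\|\mathbf r(\mathbf x^{(t_n)})\|^2/T(t_n)<\infty$. Under (C), (3.5) gives $\sum_n1/T(t_n)=\infty$. This proves (1).

For (2), we may assume that all $E_n=e_{t_n}$ are positive. From (3.3)–(3.5),

$$E_n-E_{n+1}\ge cE_n^{2\theta}\big(S(t_{n+1})-S(t_n)\big).$$

If $\theta>1/2$, convexity of $E\mapsto E^{1-2\theta}$ gives

$$E_{n+1}^{1-2\theta}-E_n^{1-2\theta}\ge c\big(S(t_{n+1})-S(t_n)\big).$$

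If $\theta=1/2$, the same lower bound holds for $\log E_n-\log E_{n+1}$. Summation proves (2) at the times $t_n$. For $t_n\le k<t_{n+1}$, use $e_k\le E_n$ and $S(k)\le S(t_n)+1$.

For (3), inequality (3.2) gives $\sum_{j=m}^{2m-1}\Delta_j\le(me_m/a)^{1/2}$. Sum this over $m=k,2k,4k,\dots$. $\square$

**Theorem 3.1.** *Let Algorithm 3.1 be run with shifts satisfying (3.1) and an order with gaps $T$. Then $\lambda_k$ increases strictly whenever the iterate moves, and $\Delta_k\to0$. If $\lambda_k$ is unchanged during consecutive updates that include all blocks, the current iterate is a KKT point. Moreover:*

*(a) under (A), $\sum_k\Delta_k<\infty$ and the iterates converge to a KKT point;*

*(b) under (B), every accumulation point is a KKT point;*

*(c) under (C), some accumulation point is a KKT point.*

*Proof.* The opening assertions follow from Lemma 3.1. Part (c) follows from Lemma 3.2(1) and compactness.

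Take an exponent $\theta>1/2$ of the run. Under (B) we have $S(k)\to\infty$. Choosing $\varepsilon<\beta-1$, we obtain

$$\|\mathbf r(\mathbf x^{(k)})\|^2=O\big(T(k)S(k)^{-\beta}\big)=O\big(S(k)^{1+\varepsilon-\beta}\big)\to0.$$

This proves (b).

Under (A), $S(k)\ge ck^{1-2\varepsilon}$ for each $\varepsilon>0$. Choose $\varepsilon$ with $(1-2\varepsilon)\beta>1$. Lemma 3.2(2) and (3) give $\sum\Delta_k<\infty$, and the limit is a KKT point by (c). $\square$

A known exponent enlarges the ranges.

**Theorem 3.2.** *Assume (3.1), let the order have gaps $T(k)=O(k^\delta)$ with $0\le\delta<1/2$, and let $\theta$ be an exponent of the run.*

*(1) If $\theta>1/2$, then $e_k=O(k^{-(1-2\delta)\beta})$. If $\theta=1/2$, then $e_k=O(\exp(-ck^{1-2\delta}))$.*

*(2) If $\delta<1/(1+2\theta)$, every accumulation point is a KKT point.*

*(3) If $\delta<1-\theta$, the iterates converge to a KKT point.*

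*In particular, if all KKT points are nondegenerate, the iterates converge for every $\delta<1/2$.*

*Proof.* Apply Lemma 3.2 with $S(k)\ge ck^{1-2\delta}$. For $\theta>1/2$, the hypothesis of (2) is equivalent to $(1-2\delta)\beta>\delta$, and that of (3) to $(1-2\delta)\beta>1$. For $\theta=1/2$, $e_k$ decays faster than every power of $k$. $\square$

**Remark 3.1.** Suppose that at update $k$ each block is chosen with conditional probability at least $c(k+1)^{-\delta}$, where $0\le\delta<1$. By the Borel–Cantelli lemma, the order almost surely has gaps $O(k^\delta\log k)$. So conclusion (a) holds almost surely if $\delta=0$, and (b) holds almost surely if $\delta\le1/3$.

**Remark 3.2.** For $s=2$, conditions (B) and (C) are not necessary. Each window in (2.2) contains two consecutive updates $j,j+1$ of different blocks, and (3.3) applies there with $m=2$. Hence (c) holds for every $T$.

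Moreover, take $\theta>1/2$. As in Lemma 3.2, each window increases $e_k^{1-2\theta}$ by at least a constant, unless $e_k$ vanishes. For $T(k)=O(\sqrt k)$ this gives $e_k=O(k^{-\beta/2})$, and (b) follows from Lemma 3.2(1).

## 4. Counterexamples and Sharpness

We first show that Algorithm 3.1 on a product of circles performs coordinate descent on any prescribed polynomial.

**Lemma 4.1.** *For every real polynomial $\varphi(z_1,\dots,z_s)$ there is a problem (1.1), with all $n_i=2$, such that for $\mathbf x_i=(\cos\omega_i,\sin\omega_i)$ and $z_i=\sin2\omega_i$,*

$$f(\mathbf x)=-\varphi(z),\qquad\|\mathbf r_i(\mathbf x)\|=2\sqrt{1-z_i^2}\,|\partial_i\varphi(z)|.$$

*For all sufficiently large shifts, the region $\{|\omega_i|<\pi/4\text{ for all }i\}$ is invariant. On this region an update of block $i$ has the form*

$$z_i\leftarrow z_i-\eta\,(1-z_i^2)\,\partial_i\varphi(z),\qquad\eta\in[\eta_0,1/12], \tag{4.1}$$

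*where $\eta_0>0$ depends only on the problem and the shifts.*

*Proof.* Take even $d_i\ge\max(2,2\deg_{z_i}\varphi)$. Obtain $f$ from $-\varphi$ by replacing each monomial $\prod_i z_i^{j_i}$ with $\prod_i(2x_{i1}x_{i2})^{j_i}\|\mathbf x_i\|^{d_i-2j_i}$. The two identities follow.

The component of $\hat{\mathbf x}$ along $\mathbf x_i$ is $f+\alpha_i$, and its tangential component is $d_i^{-1}\partial f/\partial\omega_i$. For large shifts the update is therefore

$$\omega_i\leftarrow\omega_i-\arctan\tau,\qquad\tau=\frac{2\cos2\omega_i\;\partial_i\varphi}{d_i(f+\alpha_i)},\qquad|\tau|\le\tfrac14\cos2\omega_i.$$

Between the old and new angles, $\cos2\omega$ stays between $\frac12\cos2\omega_i$ and $\frac32\cos2\omega_i$. This proves invariance. Since $\frac12|\tau|\le|\arctan\tau|\le|\tau|$, the mean value theorem gives (4.1) with $1\le\eta\,d_i(f+\alpha_i)\le6$. $\square$

Sufficiently large shifts also satisfy (3.1) and the assumption of Wang (2015). We fix any such shifts and put $h_0=3\eta_0/4$.

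Our main example is

$$\psi(u,v,y)=u^\ell(1-v)+y(v-u),\qquad\ell\ge3\text{ an integer}.$$

Put $w=v-u$ and $P=\ell u^{\ell-1}(1-v)$. A *$u$-step*, *$v$-step* or *$y$-step* is, respectively,

$$u\leftarrow u-h(P-y),\qquad v\leftarrow v-h(y-u^\ell),\qquad y\leftarrow y-hw, \tag{4.2}$$

where $h\in[h_0,1/4]$ may vary arbitrarily from step to step. By (4.1), the updates for $\varphi=\psi$ have this form on the cube $Q=[-1/2,1/2]^3$.

On $Q$ we have $|\partial_u\psi+\partial_v\psi|=|u|^{\ell-1}(\ell(1-v)-u)\ge|u|^{\ell-1}$. Thus $|u|^{\ell-1}$, $|w|$ and $|y|$ are all $O(\|\nabla\psi\|)$. It follows that the origin is the only critical point in $Q$, and that

$$\|\nabla\psi\|\ge c|\psi|^{1-1/\ell}\quad\text{on }Q. \tag{4.3}$$

In this section, accordingly, $\theta=1-1/\ell$ and $\beta=\ell/(\ell-2)$.

The variable $y$ acts as a multiplier for the constraint $u=v$. When $|w|$ is small, $y$ travels slowly between $P$, where a $u$-step does almost nothing, and $u^\ell$, where a $v$-step does almost nothing. All three blocks can thus be visited with very little progress.

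For real $N\ge100$, call $(u,v,y)$ *$N$-ready* if, with $p=\ell u^{\ell-1}$ and $\gamma=p/N$,

$$0<u\le\frac1{100\ell^2},\qquad0<y\le\frac p2,\qquad-4\gamma\le w\le-\gamma.$$

The bound on $u$ implies

$$\ell^2u^{\ell-2}\le\frac1{100},\qquad p\le\frac u{100\ell},\qquad u^\ell\le\frac p{100}. \tag{4.4}$$

**Lemma 4.2 (holding cycle).** *From an $N$-ready state with $u=\bar u$, one can take between $N/4$ and $3N/h_0$ steps, including all three kinds, so that:*

*(1) all states lie in $Q$ and satisfy $\bar u^\ell/2\le\psi\le2\bar u^\ell$;*

*(2) the final state is $N'$-ready for every $N'\in[N,3N/2]$;*

*(3) $u^{2-\ell}$ increases by an amount in $[1/N,\,7\ell^2/N]$.*

*Proof.* Let $p$ and $\gamma\le p/100$ refer to the initial state. By (4.4), whenever $\bar u-6\gamma\le u\le\bar u$ and $0<v\le\bar u$,

$$0.99p\le P\le\ell u^{\ell-1}\le p,\qquad0.99\bar u^\ell\le u^\ell(1-v)\le\bar u^\ell. \tag{4.5}$$

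The following four phases keep $u$ and $v$ in these ranges.

*Phase 1. Take $y$-steps until $y\ge P-2\gamma$.* Each raises $y$ by an amount in $[h_0\gamma,\gamma]$. So the phase ends with $\gamma\le P-y\le2\gamma$. The total rise lies between $0.47p$ and $p$, and hence the number of steps lies between $N/4$ and $N/h_0$.

*Phase 2. Take $u$-steps until $w\ge\gamma$.* While $w<\gamma$, the variable $u$ has fallen by less than $5\gamma$. By (4.4), $P$ has then fallen by at most $\gamma/20$. Inductively, $\gamma/2\le P-y\le2\gamma$, and each step raises $w$ by an amount in $[h_0\gamma/2,\gamma/2]$. After at most $12/h_0$ steps,

$$\gamma\le w\le2\gamma,\qquad2\gamma\le\bar u-u\le6\gamma. \tag{4.6}$$

*Phase 3. Take $y$-steps until $y\le u^\ell+2\gamma$.* Initially $y\ge0.97p>u^\ell+2\gamma$. Each step lowers $y$ by an amount in $[h_0\gamma,\gamma/2]$. After at most $N/h_0$ steps, $\gamma\le y-u^\ell\le2\gamma$.

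*Phase 4. Take $v$-steps until $w\le-\gamma$.* Each lowers $w$ by an amount in $[h_0\gamma,\gamma/2]$. After at most $4/h_0$ steps, $-2\gamma\le w\le-\gamma$.

There are at most $(2N+16)/h_0\le3N/h_0$ steps in all. Throughout, $0<y\le p$ and $|w|\le4\gamma$. Hence $|yw|\le p^2/25\le\bar u^\ell/2500$, and (1) follows from (4.5).

At the end, $p'=\ell u^{\ell-1}\in[0.99p,p]$. Therefore $p'/N'\in[\gamma/2,\gamma]$ and $y\le0.03p\le p'/2$, which gives (2). Part (3) follows from (4.5), (4.6) and the mean value theorem. $\square$

When $N$ is large enough, a cycle of comparable length can carry $v$ far away and back.

**Lemma 4.3 (excursion).** *From an $N$-ready state with $Nu^\ell\ge1$, one can take at most $14N/h_0$ steps, including all three kinds, so that all states lie in $Q$, one of them satisfies $\partial_y\psi\ge1/5$, and the last is $100$-ready.*

*Proof.* Carry out Phases 1 and 2, and let $q$ be the resulting value of $u^\ell$. By (4.5), $1/q\le2N$. Hence $\gamma=p/N\le2pq\le q/4$. Continue as follows.

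*Phase 3′. Take $y$-steps until $y\le q/2$.* As in Phase 3, this takes at most $N/h_0$ steps. It ends with $q/4\le y\le q/2$.

*Phase 4′. Take $v$-steps until $v\ge1/4$.* Each raises $v$ by $h(q-y)\in[h_0q/2,q/4]$. After at most $2N/h_0$ steps, $1/4\le v\le1/2$. At this state $\partial_y\psi=v-u\ge1/5$.

*Phase 5′. Take $u$-steps until $u^\ell\le q/8$.* Before each step we have $y<4u^\ell$ and $P\ge\frac32u^{\ell-1}\ge5u^\ell$. Thus $q/8\le P-y\le\ell u^{\ell-1}$. Each step lowers $u$ by at least $h_0q/8$ and, by (4.4), by at most $u/(100\ell)$. Since $u\le1/900$, the phase takes at most $N/h_0$ steps. It ends with $u>0$ and $q/16\le u^\ell\le q/8$.

*Phase 6′. Put $\gamma'=\ell u^{\ell-1}/100$ and take $v$-steps until $w\le-\gamma'$.* We have $\gamma'\ge\ell^3u^\ell\ge q$. Each step lowers $v$ by $h(y-u^\ell)\in[h_0q/8,q/8]$. So the phase ends with $-2\gamma'\le w\le-\gamma'$ and $v>0$, after at most $8N/h_0$ steps.

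Since $0<y\le q/2\le\gamma'$, the last state is $100$-ready. The number of steps is at most $(13N+12)/h_0$. $\square$

We now join cycles of these two kinds. Put $K=35/h_0$. Suppose that cycle $n$ starts at time $t_n$ with parameter $N_n$, and that

$$KN_n\le T(t_n),\qquad N_{n+1}\le\tfrac32N_n. \tag{4.7}$$

Then $t_{n+2}-t_n\le KN_n\le T(t_n)$. For $t_n\le k<t_{n+1}$, the window $[k,k+T(k))$ therefore contains all of cycle $n+1$. Thus (4.7) ensures that the order has gaps $T$.

**Lemma 4.4.** *Suppose that the state at time $t_0$ is $N_0$-ready and $KN_0\le T(t_0)$. Perform holding cycles with*

$$N_n=\min\{\tfrac32N_{n-1},\ T(t_n)/K\},\qquad n\ge1, \tag{4.8}$$

*and let $u_n$ be the value of $u$ at time $t_n$. Then (4.7) holds, and:*

*(1) at every time $k\ge t_0$ we have $\psi\ge cS(k)^{-\beta}$, where $c>0$ may depend on the initial state;*

*(2) if $T/S^\beta$ is unbounded, then $N_nu_n^\ell\ge1$ for some $n$.*

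*Proof.* Since $T$ is nondecreasing, $N_{n-1}\le N_n\le\frac32N_{n-1}$. So Lemma 4.2 applies repeatedly, and (4.7) holds.

Suppose that $N_n=T(t_n)/K$. Cycle $n-1$ has at least $N_{n-1}/4\ge N_n/6$ steps, so $S(t_n)-S(t_{n-1})\ge1/(6K^2N_n)$. In both cases of (4.8), therefore,

$$\frac1{N_n}\le\frac2{3N_{n-1}}+6K^2\big(S(t_n)-S(t_{n-1})\big).$$

Summation and Lemma 4.2(3) give

$$\sum_{j=0}^n\frac1{N_j}\le1+18K^2S(t_n),\qquad u_n^{2-\ell}\le u_0^{2-\ell}+7\ell^2\sum_{j<n}\frac1{N_j}. \tag{4.9}$$

Since $S\ge S(0)>0$, we get $u_n^\ell\ge cS(t_n)^{-\beta}$. Now (1) follows from Lemma 4.2(1).

For (2), let $k\ge t_0$ and choose $m$ with $t_m\le k<t_{m+1}$. For $j>m$ we have $T(t_j)\ge T(k)$, so $N_j=\frac32N_{j-1}$ whenever $N_j<T(k)/K$. Hence there is a first $n\ge m$ with $N_n\ge T(k)/K$, and $\sum_{m<j<n}1/N_j\le2/N_m\le1$.

By (4.9), $\sum_{j<n}1/N_j\le2+18K^2S(k)$, and so $u_n^\ell\ge cS(k)^{-\beta}$ with $c$ independent of $k$. Thus $N_nu_n^\ell\ge cT(k)/(KS(k)^\beta)$, which exceeds $1$ for a suitable $k$. $\square$

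**Theorem 4.1.** *Let $s\ge3$, and suppose that $T$ violates (A), (B) or (C). Then there is a problem (1.1) with $s$ blocks and all $n_i=2$ with the following property. For all sufficiently large shifts, there are an initial point and an order with gaps $T$ for which, respectively:*

*(a) the iterates do not converge;*

*(b) some accumulation point is not a KKT point;*

*(c) no accumulation point is a KKT point.*

*Proof.* We first take $s=3$. In each case $T\to\infty$. Replacing $T$ by $\max(T,M)$, for an integer $M$, changes only finitely many values and preserves the violated condition. So we may assume that $T$ exceeds any prescribed constant, and in particular that $T\ge100K$.

*(c)* Take $\varphi=\psi$ with $\ell=3$. Start at a $100$-ready state and follow (4.8) forever. Since $S$ is bounded, Lemma 4.4(1) keeps $\psi$ above a positive constant. Every accumulation point thus lies in $Q\setminus\{0\}$, where there is no critical point.

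*(b)* Choose $\varepsilon>0$ such that $T/S^{1+\varepsilon}$ is unbounded, and choose $\ell$ with $\beta\le1+\varepsilon$. Then $T/S^\beta$ is unbounded. Take $\varphi=\psi$ and start at a $100$-ready state.

Follow (4.8) until $N_nu_n^\ell\ge1$, which happens by Lemma 4.4(2). Then perform an excursion, reset $N$ to $100$, and repeat. The resulting order satisfies (4.7). Infinitely many iterates lie in $Q$ and satisfy $\partial_y\psi\ge1/5$. Any accumulation point of these iterates is not a KKT point.

*(a)* Choose $\varepsilon>0$ such that $T(k)\ge k^\varepsilon$ for infinitely many $k$, and choose $\ell$ with $\beta\le1+\varepsilon$. For each such $k\ge1$ we have $\sum_{n=k}^{2k-1}T(n)n^{-\beta}\ge2^{-\beta}$. Hence

$$\sum_{n\ge1}T(n)n^{-\beta}=\infty. \tag{4.10}$$

Apply Lemma 4.1 to

$$\varphi(u,v,\zeta)=(2+\zeta)u^\ell+(2-\zeta)v^\ell,$$

starting from $u=v=1/(100\ell^2)$ and $\zeta=0$. An update of $u$ is $u\leftarrow u-h\ell u^{\ell-1}$ with $h\in[h_0,1/4]$. By (4.4), it keeps $u$ positive and raises $U=u^{2-\ell}$ by an amount in $[h_0,\ell^2]$. The same holds for $v$ and $V=v^{2-\ell}$.

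Fix an integer $m\ge(2\ell^2+1)/h_0$, and assume $T\ge4m+4$. We build the order from rounds $n=0,1,\dots$ of two types. A round of type I updates $u$ once, then $v$ exactly $m$ times, and then $\zeta$ exactly $\lfloor T(n)/4\rfloor$ times. Type II interchanges $u$ and $v$.

Rounds $n$ and $n+1$ together have at most $T(n+1)$ updates, and round $n\ge1$ starts no earlier than time $n+1$. So every choice of types gives an order with gaps $T$. For every such choice, $U,V\le C(n+1)$ during round $n$, and hence $u^\ell,v^\ell\ge c(n+1)^{-\beta}$.

Suppose that only type I is used from some round on. Then $V-2U$ increases by at least $1$ per round. Eventually $v^\ell\le u^\ell/2$ at all updates of $\zeta$, so that

$$\partial_\zeta\varphi=u^\ell-v^\ell\ge cn^{-\beta}.$$

From then on $\zeta$ decreases from a value below $1$. The factor $1-\zeta^2$ in (4.1) is therefore bounded away from zero while $\zeta\ge-1/2$. By (4.10), $\zeta<-1/2$ at the end of some round.

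We then switch to type II, which in the same way leads to $\zeta>1/2$, and we continue alternating. The iterates do not converge.

*More than three blocks.* Let $\mu=s-2$, and define

$$T'(0)=1,\qquad T'(j)=\max\{1,\lfloor T(\mu(j-1))/\mu\rfloor-1\}\quad(j\ge1).$$

Let $S'$ be the corresponding sum (1.2). For $j=\lceil k/\mu\rceil+1$ we have $T'(j)\ge cT(k)$ and $S'(j)\le CS(k)$. So $T'$ violates the same condition as $T$.

Take the three-block example for $T'$, and regard $\varphi$ as a polynomial in $s$ variables. After each update, insert updates of blocks $4,\dots,s$, which change nothing. For large $k$ and $j=\lceil k/\mu\rceil$ we have $k\le\mu j$ and $\mu(j+T'(j))\le k+T(k)$. Hence the new order has gaps $T$. $\square$

The same construction shows that Theorem 3.2 is sharp.

**Theorem 4.2.** *Let $\theta=1-1/\ell$ with an integer $\ell\ge3$. Each of the following occurs in some run of Algorithm 3.1 that satisfies (3.1), has exponent $\theta$, and has gaps $O(k^\delta)$:*

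*(1) $e_k\asymp k^{-(1-2\delta)\beta}$, for any given $\delta\in[0,1/2)$, with $s=3$;*

*(2) an accumulation point is not a KKT point, for any given $\delta>1/(1+2\theta)$, with $s=3$;*

*(3) the iterates do not converge, for $\delta=1-\theta$, with $s=7$.*

*Proof.* Let $T(k)=\lceil\max(100K,k^\delta)\rceil$. By (4.3), any run for $\varphi=\psi$ that stays in $Q$ has exponent $\theta$.

For (1), start at a $100$-ready state and follow (4.8) forever. By Theorem 3.1(c), the origin is an accumulation point, so $\lambda^*=0$. Lemma 4.4(1) and Theorem 3.2(1) give the two bounds.

For (2), $T/S^\beta$ is unbounded, and the construction in Theorem 4.1(b) applies.

For (3), we have $\delta=1/\ell$ and $S(j)^{-\beta}\asymp1/j$. Take

$$\varphi=(2+\zeta)\psi_1+(2-\zeta)\psi_2,\qquad\psi_\nu=\psi(u_\nu,v_\nu,y_\nu).$$

Since $1\le2\pm\zeta\le3$, the updates within each copy of $\psi$ are steps of the form (4.2). Start both copies at $100$-ready states and set $\zeta=0$. Each copy runs its own sequence of holding cycles, on its own clock $j$. Update $3j$ is step $j$ of the first copy, update $3j+1$ is step $j$ of the second, and update $3j+2$ is an update of $\zeta$.

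Call a copy *slow* while it follows (4.8), and *fast* while it keeps $N$ constant. Both rules preserve (4.7), so the whole order has gaps $O(k^\delta)$.

Suppose that from some time on the first copy is slow and the second is fast. Lemma 4.4(1) gives $\psi_1\ge c/j$. The cycles of the second copy have bounded length, so Lemma 4.2(1) and (3) give $\psi_2=O(j^{-\beta})$. Thus $\partial_\zeta\varphi=\psi_1-\psi_2\ge c/j$ for large $j$. As in Theorem 4.1(a), $\zeta$ eventually falls below $-1/2$.

Now exchange the roles of the copies, beginning with their next cycles, until $\zeta>1/2$. Repeating this gives a divergent run.

At any accumulation point that is a KKT point, both copies are at the origin. Near such a point, (4.3) gives $\|\mathbf r\|\ge c(|\psi_1|^\theta+|\psi_2|^\theta)\ge c|\varphi|^\theta$. Hence $\theta$ is an exponent of the run. $\square$

## 5. Conclusion

For three or more blocks and shifts satisfying (3.1), we have characterized the nondecreasing gap bounds under which the shifted power method always converges, always has only KKT accumulation points, or always has at least one. In particular, among power-law gaps, the conclusion of Wang (2015) holds for all problems exactly up to the order $k^{1/3}$.

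We have not determined the exact conditions for two blocks, where Remark 3.2 shows that they differ, or for fixed degrees and dimensions. The endpoint $\delta=1/(1+2\theta)$ in Theorem 3.2(2) also remains open.
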